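\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,mathtools,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}

\begin{document}

\title{Dilute shoals of dipolar scallops can imitate any smooth incompressible swimmer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scallop has one shape variable and cannot swim alone in an inertialess fluid. Two scallops can advance slowly by using each other's flow. We study what a large number $N$ of identical scallops can do. We use the full Stokes equations in $\R^3$. We assume that the hinges are driven independently and that the force dipole of an isolated scallop is not identically zero, as is the case for Purcell's scallop with thin arms. First, once $N$ exceeds a large absolute constant, all positions, orientations and openings are locally controllable at almost every separated configuration. Second, we fill a smooth body with a dilute lattice of suitable clusters of scallops, at a volume fraction that does not vanish as $N\to\infty$. This shoal can follow a smooth motion of the body with bounded energy per scallop if and only if the motion is volume preserving and self-propelled. In that case bounded hinge rates suffice, and the final state of every scallop is attained exactly. Third, for large $N$ the best speed of a periodic stroke with bounded hinge rates is of order $N^{1/3}$, and the least power that sustains a speed $U$ is of order $N^{1/3}U^2$.
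\end{abstract}

\maketitle

\section{Introduction}

In a fluid without inertia, a body that retraces its shapes also retraces its path. A body with one hinge therefore cannot swim, which is Purcell's scallop theorem \cite{Purcell,Lauga}. Koiller, Ehlers and Montgomery \cite{KEM} pointed out that several such bodies escape the obstruction if they beat out of phase. Lauga and Bartolo \cite{LB} and Alexander and Yeomans \cite{AY} computed the effect for two dumb-bells. It is weak, since the speed decays like the third or fourth power of their distance. Adding more dumb-bells did not change this picture. The chains simulated in \cite{AY} behave almost identically beyond about twenty members, and they lose members at both ends.

Zoppello, Morandotti and Bloomfield-Gad\^elha \cite{ZMB} turned the observation into a question of control theory: can units that are individually non-controllable be steered through their hydrodynamic interaction, with the hinge rates as the only inputs? For two nearly parallel scallops in a resistive force model they computed the first Lie bracket and the resulting displacement, and they proposed this as a basis for understanding larger systems. Other controllability results concern a single swimmer with several shape variables \cite{ADHLM,LM}, or a few particles of which some are driven externally \cite{WIGM,ZSM}. Large active suspensions have been simulated \cite{PDY} and homogenized \cite{BDG}, with the activity given in advance. We know of no earlier controllability result for interacting swimmers that is uniform in their number.

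In this work we answer the question of \cite{ZMB} for large numbers of scallops, in the three-dimensional Stokes equations. The only non-degeneracy condition on the scallop is that its force dipole is not identically zero. Theorem~\ref{thm:cluster} shows that sufficiently many scallops are locally controllable at almost every separated configuration, and the number required does not depend on their shape. Our main result is Theorem~\ref{thm:main}. It concerns dilute lattices of suitable clusters, and identifies the smooth macroscopic motions that they can perform with bounded energy per scallop: these are exactly the motions of self-propelled incompressible bodies. It also gives exact control of all $7N$ state variables near the formation, with bounds independent of $N$. Theorem~\ref{thm:speed} deduces that a large shoal can travel at a speed of order $N^{1/3}$ with bounded hinge rates, recovering its formation exactly after each period, and that this order is optimal. At a given speed, the power per scallop then decays like $N^{-2/3}$, whereas it is constant for swimmers that do not interact.

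Three ingredients come from earlier work. Checking a rank condition for distant bodies and propagating it by analyticity is the strategy of \cite{ADHLM}. The identification of a density of force dipoles with a bulk stress is due to Batchelor \cite{Batchelor}. Swarms whose members cancel each other's far field were studied by Mirzakhanloo and Alam \cite{MA}. We prove that a cluster remains controllable while its leading far field is cancelled exactly. This makes the interactions between clusters summable, which is the source of the uniformity in $N$.

\section{The model}\label{sec:model}

The fluid has unit viscosity and is unbounded. A \emph{scallop} consists of two rigid valves $K^{(1)},K^{(2)}$, which are compact smooth domains with connected boundary. Its opening $\sigma$ ranges in a bounded open interval $I$. In the frame of the scallop, the valves occupy the disjoint sets $g^{(j)}(\sigma)K^{(j)}$, where $g^{(1)},g^{(2)}$ are analytic curves in $SE(3)$ defined near $\overline I$. As usual, the mechanism joining the valves has no hydrodynamic effect. We consider $N$ identical scallops, with states $(x_a,R_a,\sigma_a)\in\R^3\times SO(3)\times I$.

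Let $\cH$ be the Hilbert space of divergence-free fields $u\in L^6(\R^3)$ with $\nabla u\in L^2$, and let $E(u)$ be the symmetric part of $\nabla u$. Given the rates $\dot\sigma_a$, the flow is the unique $u\in\cH$ with the following two properties. On the valves of scallop $a$, it equals the velocity due to $\dot\sigma_a$ plus one rigid field, which defines $\dot x_a$ and $\dot R_a$. Moreover,
\begin{equation}\label{weak}
\int\nabla u:\nabla\varphi=0\qquad\text{for all $\varphi\in\cH$ that are rigid on each scallop.}
\end{equation}
This is the weak form of the Stokes equations with no slip and with zero force and torque on each scallop. The dissipated power is $\cW\coloneqq\int|\nabla u|^2$.

The position and orientation of an isolated scallop are analytic functions of its opening; this is the scallop theorem. We absorb these functions into $g^{(j)}$, so that an isolated scallop has constant $(x,R)$. We choose the unit of length so that the valves always lie in the unit ball about $x$. We work in the set $\cQ_N$ of \emph{separated} configurations, those with $|x_a-x_b|>4$ for $a\ne b$. It is a connected analytic manifold.

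We shall use two energy estimates:
\begin{equation}\label{energy}
\cW\le C\sum_a\dot\sigma_a^2,\qquad\qquad
\Big|\frac1{|K|}\int_K u\Big|\le C|K|^{-1/6}\cW^{1/2}.
\end{equation}
The first holds because $u$ minimizes the power among fields with the prescribed deformations, and competitors can be built separately in the disjoint balls $B_2(x_a)$. Its constant depends only on the scallop. The second follows from the H\"older and Sobolev inequalities, for any set $K$ of finite positive measure and with an absolute constant.

The flow can be written as $u=G*\sum_af_a$, where $G$ is the Oseen tensor and $f_a$ is a force density on the boundary of scallop $a$. We only test force distributions against divergence-free fields. Each $f_a$ annihilates rigid fields. Let $\Sy$ be the space of traceless symmetric matrices. The \emph{dipole} of a distribution $f$ that annihilates rigid fields is the $S\in\Sy$ such that $S:A=\langle f,Ax\rangle$ for all traceless $A$. Let $S(\sigma)$ be the dipole of an isolated scallop with $R=\mathrm{Id}$ and $\dot\sigma=1$. Throughout the paper we assume that
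\begin{equation}\label{assumption}
S(\sigma_0)\neq0\quad\text{for some }\sigma_0\in I,
\end{equation}
and we write $S_a\coloneqq R_aS(\sigma_a)R_a^\top$. Since $SO(3)$ acts irreducibly on $\Sy$, the rotated copies of $S(\sigma_0)$ span $\Sy$.

Let us check \eqref{assumption} for Purcell's scallop. Its valves lie within distance $h$ of two segments $\{re^{(j)}:r_0\le r\le r_1\}$, $r_0>0$, which form an angle $\sigma_0\in(0,\pi)$. They have volume comparable to $h^2$ and centroids on the segments. Take $\dot\sigma=1$. The distance between the centroids changes at a rate bounded below, so \eqref{energy} gives $\cW\ge ch^{2/3}$. Up to a common rigid field, the velocity of valve $j$ is $\omega_j\times x$. Choose a traceless $A$ with $Ae^{(j)}=\omega_j\times e^{(j)}$ for $j=1,2$. The field $\omega_j\times x-Ax$ vanishes on the axis of valve $j$, so it has a vector potential that is quadratic in the transverse coordinates. Cutting off these potentials at distance $2h$ from the segments gives $\varphi\in\cH$ that equals $\omega_j\times x-Ax$ on valve $j$, with $\|\nabla\varphi\|_2\le Ch$. Hence
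\[
S(\sigma_0):A=\langle f,u\rangle-\langle f,\varphi\rangle\ge\cW-Ch\,\cW^{1/2}>0
\]
when $h$ is small.

\section{The equations of motion}

\subsection{A group of scallops in an ambient flow}

Consider $k$ scallops in a configuration $q\in\cQ_k$, all contained in $B_\rho(0)$. Let $v$ be a bounded Stokes flow in $B_{2\rho}(0)$, measured in the supremum norm. The velocities and the total force density $f$ are determined by requiring that $v+G*f$ satisfy the no-slip conditions, with zero force and torque on each scallop. By linearity,
\begin{equation}\label{group}
\dot q=V(q)\dot\sigma+A(q)v,\qquad f=F(q)\dot\sigma+T(q)v.
\end{equation}
These four operators are bounded and analytic in $q$. Indeed, after pulling back to the fixed surfaces $\partial K^{(j)}$, we have a linear system for the rigid velocities and the densities (in $H^{-1/2}$, modulo normals). The self-interaction of each valve is its usual single-layer operator, and all the other kernels are smooth and depend analytically on $q$. The system is uniquely solvable by the Lax--Milgram lemma, so its inverse is analytic.

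A rigid ambient flow carries the group along and produces no force. If a shoal is divided into well-separated groups, its exact motion is obtained by writing \eqref{group} for each group $j$, with ambient flow $\sum_{i\neq j}G*f_i$. For a single group, $v=0$ and we obtain the driftless control system
\begin{equation}\label{system}
\dot q=\sum_{a=1}^kV_a(q)\,\dot\sigma_a .
\end{equation}

Let $\cP$ be the space of divergence-free polynomial fields of degree at most two. It has dimension $26$. Its elements are Stokes flows, so $\cP$ is also the space of $2$-jets of Stokes flows at a point. Let $\cM$ be the $20$-dimensional space of linear forms on $\cP$ that vanish on rigid fields. The \emph{moment} $\mu(f)\in\cM$ is the restriction of $f$ to $\cP$. If $f$ is supported in $B_\rho(0)$, Taylor expansion of $G(x-\cdot)$ gives
\begin{equation}\label{decay}
\mu(f)=0\quad\Longrightarrow\quad|G*f(x)|\le C_\rho\|f\|\,|x|^{-4}\quad\text{for }|x|\ge2\rho,
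\end{equation}
where $\|f\|$ is the norm dual to $C^1$. This decay is summable over a three-dimensional lattice.

\subsection{Distant scallops}

We add to \eqref{system} a variable $y\in\Sy$ whose derivative is the total dipole of the group. We call the result the \emph{extended system}, and denote its fields by $\widetilde V_a$. They do not depend on $y$. We now set $x_a=z_a/\eps$ and expand these fields in $\eps$.

The far field of a dipole $S$ is $U[S](z)\coloneqq\frac3{8\pi}|z|^{-5}(z\cdot Sz)z$. For every traceless matrix $L$, differentiation gives
\begin{equation}\label{grad}
\tr\big(L\,\nabla U[S](z)\big)=\frac3{8\pi|z|^3}\,Le\cdot\Gamma_eSe,\qquad e\coloneqq\frac z{|z|},\quad\Gamma_e\coloneqq2\,\mathrm{Id}-5\,e\otimes e .
\end{equation}
The matrix $\Gamma_e$ is invertible. For $L\in\Sy$, expression \eqref{grad} is symmetric in $L$ and $S$.

In an affine ambient flow $v$, scallop $b$ with its hinge locked has velocity $v(x_b)+O(|\nabla v|)$, angular velocity $\frac12\curl v+H_bE(v)$, and dipole $\Lambda_bE(v)$. The linear maps $H_b$ and $\Lambda_b$ depend only on $(R_b,\sigma_b)$, and $\Lambda_b$ is symmetric by the reciprocal theorem \cite{KK}. For a flow $v$ in the variable $z$, let $X_b(v)$ be the vector field that gives $z_b$ the velocity $v(z_b)$, gives $R_b$ the angular velocity $(\frac12\curl v+H_bE(v))(z_b)$, and gives $y$ the velocity $\Lambda_bE(v)(z_b)$. We also set
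\[
Y_a\coloneqq\partial_{\sigma_a}+S_a\partial_y,\qquad u_a\coloneqq U[S_a](\cdot-z_a),\qquad u_{ca}\coloneqq U\big[\Lambda_cE(u_a)(z_c)\big](\cdot-z_c).
\]
Thus $u_a$ is the flow emitted by scallop $a$, and $u_{ca}$ is its reflection by scallop $c$.

We treat each scallop as a group. Since $G(z/\eps+x)=\eps G(z+\eps x)$, the coupling between scallops is analytic in $\eps$ at $0$. Far from scallop $a$, its flow is $\eps^2u_a(\eps x)$ to leading order. Constant flows are not reflected, so each reflection contributes a factor $\eps^3$. The Neumann series therefore converges, and gives
\begin{equation}\label{expansion}
\widetilde V_a=Y_a+\eps^3\sum_{b\ne a}W_{ba}+\eps^6\sum_{c\ne a}\sum_{b\ne c}X_b(u_{ca})+O(\eps^7),\qquad W_{ba}=X_b(u_a)+O(\eps).
\end{equation}
Here $W_{ba}$ is the whole first reflection. It depends only on $\eps$ and on the states of $a$ and $b$, and it moves only $z_b$, $R_b$ and $y$. By analyticity, \eqref{expansion} may be differentiated.

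\section{Controllability of a cluster}

A property is called \emph{generic} if it holds outside the zero set of a non-zero analytic function on a connected manifold. It then holds on an open dense set of full measure. In the next two lemmas all openings equal $\sigma_0$, and $\cZ_k$ denotes the set of $\zeta=(z_a,R_a)_{a\le k}$ with distinct $z_a$.

The first lemma deals with the brackets at order $\eps^3$. It says that reciprocity is their only source of linear relations.

\begin{lemma}\label{lem:rec}
Let $k\ge80$. For generic $\zeta\in\cZ_k$, the only traceless matrices $L_a$ such that
\begin{equation}\label{rel}
\tr\big(L_a\nabla u_b(z_a)\big)=\tr\big(L_b\nabla u_a(z_b)\big)\qquad\text{for all }a\neq b
\end{equation}
are $L_a=\gamma S_a$, with $\gamma\in\R$ independent of $a$.
\end{lemma}

\begin{proof}
We first claim that a linear map $\alpha\colon\Sy\to\R^3$ such that $\alpha(S)\cdot e=0$ whenever $Se=0$ has the form $\alpha(S)=Sb$. Such maps form a rotation-invariant subspace of $\mathrm{Hom}(\Sy,\R^3)$. The latter space has three inequivalent irreducible components. They consist of the maps $S\mapsto Sb$, the maps sending $S$ to the axial vector of $[S',S]$ with $S'\in\Sy$, and the contractions with a traceless symmetric $3$-tensor. Take $e=e_3$ and $S=e_1\otimes e_2+e_2\otimes e_1$. The choice $S'=\mathrm{diag}(1,-1,0)$ excludes the second component, and the tensor of $x_1x_2x_3$ excludes the third. This proves the claim. Since $\mathrm{Hom}(\Sy,\R^3)$ has dimension $15$, some fifteen directions $e$ suffice for the conclusion, and hence so do fifteen generic directions.

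By \eqref{grad}, equation \eqref{rel} reads $L_ae\cdot\Gamma_eS_be=L_be\cdot\Gamma_eS_ae$, where $e$ is the direction of $z_a-z_b$. It is always solved by $L_a=\gamma S_a$. Divide the scallops into sixteen classes, orient them so that the dipoles of each class span $\Sy$, and place the classes at sixteen generic points. We keep only the equations between different classes, and show that they have no other solution. This property persists when the members of each class are moved slightly apart, and the lemma then follows by analyticity.

In class $i$ choose five members whose dipoles form a basis, and write $L_a=\mathcal L_i(S_a)$ for them, with $\mathcal L_i$ linear. Let $e$ be the direction joining classes $i$ and $j$. Then
\[
\mathcal L_i(S)e\cdot\Gamma_eS'e=\mathcal L_j(S')e\cdot\Gamma_eSe\qquad\text{for all }S,S'\in\Sy .
\]
The vector $S'e$ is arbitrary, so $Se=0$ implies $\mathcal L_i(S)e=0$. The claim, applied to each row, gives $\mathcal L_i(S)=B_iS$ for some matrix $B_i$. Since $\tr(B_iS)=0$ for all $S$, we have $B_i=\gamma_i\mathrm{Id}+A_i$ with $A_i$ antisymmetric.

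The equation becomes $\Gamma_eB_i=B_j^\top\Gamma_e$. Applying it to $e$ gives $\gamma_i=\gamma_j\eqqcolon\gamma$ and $2A_ie=3A_je$. Exchanging $i$ and $j$ gives $2A_je=3A_ie$, so $A_ie=0$. As $j$ varies these directions span $\R^3$, and therefore $A_i=0$. Finally, any other member $a$ of class $i$ satisfies $(L_a-\gamma S_a)e=0$ in the same directions, so $L_a=\gamma S_a$.
\end{proof}

At order $\eps^6$, the bracket of two scallops moves every third scallop. The next lemma separates this drift from the larger terms. We denote by $j_xv\in\cP$ the $2$-jet of $v$ at $x$.

\begin{lemma}\label{lem:signs}
Let $m\ge30000$. Let $Z(\zeta)$ be the span of at most $44m+20$ antisymmetric $m\times m$ arrays that depend analytically on $\zeta\in\cZ_m$. For generic $(\zeta,x)$, the only alternating bilinear form $\beta$ on $\cP$ such that
\[
P_x\beta\coloneqq\big(\beta(j_xu_a,j_xu_b)\big)_{a,b}\in Z(\zeta)
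\]
is $\beta=0$.
\end{lemma}

\begin{proof}
We first check that the jets at $0$ of the fields $U[S](\cdot-z)$, with $z\ne0$ and $S$ a rotated copy of $S(\sigma_0)$, span $\cP$. Let $f$ be a distribution supported at $0$ that annihilates these fields. Then $E(G*f)=0$ away from $0$. The field $w=G*f$ and its pressure $\pi$ decay at infinity, so both are supported at $0$. For $\varphi\in\cP$ we obtain $\langle f,\varphi\rangle=-\langle w,\Delta\varphi\rangle-\langle\pi,\dv\varphi\rangle=0$, because $\Delta\varphi$ is a gradient and $\dv w=0$.

Choose $26$ states whose jets at $0$ form a basis of $\cP$, and distribute the scallops among them, with at least $\lfloor m/26\rfloor$ in each. Then $P_0$ is injective. Moreover, the absolute value of any non-zero entry of $P_0\beta$ occurs for at least $\lfloor m/26\rfloor^2$ pairs $a<b$. Use the entries with $a<b$ as orthonormal coordinates, and let $\Pi$ be the orthogonal projection onto the range of $P_0$. Its diagonal entries are at most $\lfloor m/26\rfloor^{-2}$, which is less than $(44m+20)^{-1}$. This strict inequality and the injectivity of $P_0$ survive a small perturbation. We may therefore assume that $\zeta\in\cZ_m$ and that $Z=Z(\zeta)$ has the largest dimension attained on $\cZ_m$.

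By analyticity, it suffices to find one $x$ for which $Z+\mathrm{range}\,P_x$ has dimension $\dim Z+\binom{26}2$. Suppose there is none, so that all the corresponding minors vanish identically in $x$. The jet $j_xu_a$ is $r_a\coloneqq|x-z_a|$ times a rational function of $x$. The $r_a^2$ are distinct irreducible polynomials, so the square-free products of the $r_a$ are linearly independent over the rational functions. Hence the minors still vanish when each $r_a$ is replaced by $\nu_ar_a$, for any signs $\nu_a=\pm1$.

Let $D_\nu$ multiply the entry $(a,b)$ of an array by $\nu_a\nu_b$. Taking $x=0$, we find that $Z$ meets the range of $D_\nu P_0$ non-trivially for every $\nu$. If $\Pi_Z$ is the orthogonal projection onto $Z$, this gives $\tr(\Pi_ZD_\nu\Pi D_\nu)\ge1$. The average of $D_\nu\Pi D_\nu$ over all $\nu$ is the diagonal part of $\Pi$, because the characters $\nu_a\nu_b$, $a<b$, are distinct. Averaging therefore gives $1<\dim Z/(44m+20)\le1$, a contradiction.
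\end{proof}

\begin{theorem}[Controllability]\label{thm:cluster}
Assume \eqref{assumption} and let $k\ge k_0\coloneqq30001$. At a generic $q\in\cQ_k$, the fields $\widetilde V_a$ and $[\widetilde V_a,\widetilde V_b]$ span the tangent space of $\cQ_k\times\Sy$. In particular, system \eqref{system} is small-time locally controllable at $q$, and it can be steered from $q$ to every rigid displacement of $q$.
\end{theorem}

\begin{proof}
By analyticity, it suffices to check the rank at one point. We take all openings equal to $\sigma_0$, a generic $\zeta\in\cZ_k$, and small $\eps$. In particular, the $S_a$ span $\Sy$. The brackets have no $\sigma$-components. If the rank is deficient for a sequence $\eps\to0$, there are thus unit covectors $p^\eps$ in the variables $(z,R,y)$ that annihilate all brackets. Along a subsequence they converge to a unit covector $p=(p_1,\dots,p_k,\lambda)$, with $\lambda\in\Sy$. We shall show that $p=0$.

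\emph{Order $\eps^3$.} By \eqref{expansion},
\[
[\widetilde V_a,\widetilde V_b]=\eps^3\big([Y_a,X_a(u_b)]-[Y_b,X_b(u_a)]\big)+O(\eps^4).
\]
The bracket $[Y_a,X_a(v)]$ depends on $v$ only through $\nabla v(z_a)$. We may therefore write $p\cdot[Y_a,X_a(v)]=\tr(L_a\nabla v(z_a))$ with $L_a$ traceless. These matrices satisfy \eqref{rel}, so Lemma~\ref{lem:rec} gives
\begin{equation}\label{gamma}
p\cdot[Y_a,X_a(v)]=\gamma\,S_a:\nabla v(z_a).
\end{equation}
If $v$ is rigid with gradient $A$, then $[Y_a,X_a(v)]=-[A,S_a]\partial_y$, while the right-hand side of \eqref{gamma} vanishes. The matrices $[A,S_a]$ span $\Sy$, and hence $\lambda=0$.

\emph{Order $\eps^6$.} Fix a scallop $l$, and let $\widetilde V_a'$ be the fields of the system formed by the other $m=k-1$ scallops. For $a,b\ne l$, collecting the terms of \eqref{expansion} that involve $l$ gives
\begin{equation}\label{third}
\begin{split}
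[\widetilde V_a,\widetilde V_b]&=[\widetilde V'_a,\widetilde V'_b]+\eps^6\Theta_{ab}+O(\eps^7),\\
\Theta_{ab}&=[X_l(u_a),X_l(u_b)]+X_l(v_{ab})+[Y_a,X_a(u_{lb})]-[Y_b,X_b(u_{la})],\\
v_{ab}&=X_b(u_a)\,u_b-X_a(u_b)\,u_a+\partial_{\sigma_a}u_{ab}-\partial_{\sigma_b}u_{ba}.
\end{split}
\end{equation}
In the last line, $X_b(u_a)$ differentiates $u_b$ with respect to its parameters $(z_b,R_b)$, and likewise with $a$ and $b$ exchanged. Thus each $v_{ab}$ is a combination of the $20m$ fields $U[S](\cdot-z_c)$ and $\partial_iU[S](\cdot-z_c)$, where $c\ne l$ and $S$ runs over a basis of $\Sy$. The coefficients form $20m$ antisymmetric arrays indexed by $(a,b)$. The Taylor coefficients of orders $3$ to $6$ of the $6m+5$ components of $[\widetilde V'_a,\widetilde V'_b]$ form another $4(6m+5)$ arrays. Let $Z$ be the span of these $44m+20$ arrays. They are analytic, and they depend neither on $\eps$ nor on the state of scallop $l$.

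Apply $p^\eps$ to \eqref{third}, reduce modulo $Z$, divide by $\eps^6$, and let $\eps\to0$. We obtain $(p\cdot\Theta_{ab})\in Z$. The array $(p\cdot X_l(v_{ab}))$ belongs to $Z$ by construction. By \eqref{gamma} and the symmetry of \eqref{grad},
\[
p\cdot[Y_a,X_a(u_{lb})]=\gamma\,E(u_a)(z_l):\Lambda_lE(u_b)(z_l).
\]
This is symmetric in $a$ and $b$, so the last two terms of $p\cdot\Theta_{ab}$ cancel. What remains is $P_{z_l}\beta\in Z$, where $\beta(v,v')\coloneqq p\cdot[X_l(v),X_l(v')]$ is an alternating form on $2$-jets at $z_l$. Lemma~\ref{lem:signs} gives $\beta=0$.

For rigid $v$, the field $X_l(v)$ generates the corresponding rigid motion of scallop $l$. The Lie algebra of $SE(3)$ is spanned by its commutators, so $\beta=0$ implies $p_l=0$. Since $l$ was arbitrary, $p=0$, a contradiction.

The remaining assertions follow from the Chow--Rashevskii theorem \cite{AS}: a driftless system is small-time locally controllable wherever its iterated brackets span, and is controllable on any connected open set of such points. The set of these points is invariant under the connected group $SE(3)$.
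\end{proof}

\section{Silent swimming}

Let $M(q)\dot\sigma\coloneqq\mu(F(q)\dot\sigma)$ be the moment produced by an isolated group. We call a rate $c\in\ker M(q)$ \emph{silent}. By \eqref{decay}, its flow decays like $|x|^{-4}$. Let $M_a$ be the columns of $M$, and consider the fields $\widehat V_a\coloneqq(V_a,M_a)$ on $\cQ_k\times\cM$. For $c,c'\in\R^k$ we set
\[
\mathcal K(c,c')\coloneqq\sum_{a,b}c_ac'_b\,[\widehat V_a,\widehat V_b](q)\in\R^{6k}\oplus\cM .
\]

\begin{defin}
A configuration $q\in\cQ_k$ is a \emph{cell} if $M(q)$ is onto and the vectors $\mathcal K(c,c')$ with $c,c'$ silent span $\R^{6k}\oplus\cM$.
\end{defin}

\begin{theorem}[Existence of cells]\label{thm:cell}
Assume \eqref{assumption} and let $k\ge k_1\coloneqq40k_0$. A generic configuration in $\cQ_k$ is a cell.
\end{theorem}

\begin{proof}
The projection onto $\ker M$, multiplied by $\det(MM^\top)$, is polynomial in $M$. Being a cell is thus the non-vanishing of an analytic function, and one example suffices.

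Divide the scallops into $40$ groups of at least $k_0$ members, and put each group in a configuration to which Theorem~\ref{thm:cluster} applies. In group $i$, select one hinge whose motion produces a non-zero total dipole $S^i$. Such a hinge exists generically, by \eqref{expansion}. For points $z^i\in\R^3$, define $\iota_i\colon\Sy\to\cM$ by $\iota_i(S)\varphi\coloneqq S:\nabla\varphi(z^i)$. A field with $E(\varphi)\equiv0$ is rigid. Hence the vectors $\iota_i(S^i)$ span $\cM$ as $z^i$ varies and group $i$ is rotated. We may therefore choose distinct points and rotations so that $(\iota_i(S^i))_{i\le20}$ and $(\iota_i(S^i))_{i>20}$ are both bases of $\cM$.

Translate group $i$ by $z^i/\eps$, and rescale the moments by testing against $\eps^{-1}\varphi(\eps\,\cdot)$ in place of $\varphi$. As $\eps\to0$, the fields $\widehat V_a$ converge with their derivatives to those of a decoupled system. In it, each group obeys its own extended system, with dipole variable $y_i$, and the moment is $\sum_i\iota_i(\dot y_i)$. The two conditions defining a cell are jointly open, so it suffices to verify them for this limit. Clearly $M$ is onto.

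Let $c,c'$ be any rates supported in group $i$. We make both of them silent by adding multiples of the selected hinges from the basis that does not involve group $i$. This does not change $\mathcal K(c,c')$, because fields of different groups commute and only one hinge is used in each of the other groups. By Theorem~\ref{thm:cluster}, the vectors so obtained span all changes of position and orientation in group $i$, together with $\iota_i(\Sy)$. Summing over $i$ gives $\R^{6k}\oplus\cM$.
\end{proof}

Given a cell $q^*$, fix a small closed coordinate ball $\mathcal N$ around it, on which $M$ is onto and $\ker M$ has a smooth basis $(c_r(q))_r$.

\begin{lemma}\label{lem:steer}
There is $\eta>0$ with the following property. For all $q,q'\in\overline B_{2\eta}(q^*)$ there are controls $\alpha_r(\tau;q,q')$, $\tau\in[0,1]$, that steer
\begin{equation}\label{silent}
\frac{dq}{d\tau}=\sum_r\alpha_r\,V(q)c_r(q)
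\end{equation}
from $q$ to $q'$ inside $\mathcal N$, at distance more than $\eta$ from $\partial\mathcal N$. The controls are constant on the intervals of a fixed partition and depend continuously on $(q,q')$.
\end{lemma}

\begin{proof}
Let $X=Vc$ and $X'=Vc'$ be two of the fields in \eqref{silent}. Then $\sum_ac_a\widehat V_a=(X,0)$, so $([X,X'],0)$ equals $\mathcal K(c,c')$ plus a combination of the $\widehat V_a$. Hence every vector $(\xi,0)$ at $q^*$ is a combination of such brackets and of the $\widehat V_a$. The latter combination has zero moment, so it is silent. Thus \eqref{silent} is bracket generating at $q^*$.

The standard proof of the Chow--Rashevskii theorem \cite{AS} now provides a composition of $7k$ flows of these fields, starting at $q^*$, whose end point is a local diffeomorphism of the $7k$ times near some arbitrarily small value $\theta^0$. Follow it by the reverse of the path with times $\theta^0$. The new end point equals $q^*$ at $\theta^0$ and is still a local diffeomorphism of the times. The implicit function theorem gives the times as smooth functions of $(q,q')$ near $(q^*,q^*)$. We use them as amplitudes of the controls on a fixed partition.
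\end{proof}

\section{Imitation of a macroscopic swimmer}

Let $\Omega\subset\R^3$ be a bounded smooth domain with connected boundary. A \emph{motion} is a smooth family of embeddings $\Phi_t\colon\overline\Omega\to\R^3$, $t\in[0,1]$, with $\Phi_0=\mathrm{id}$. We call it an \emph{incompressible swimmer} if it preserves volume locally and, at each time, the decaying Stokes flow outside $\Phi_t(\Omega)$ with boundary velocity $\partial_t\Phi_t\circ\Phi_t^{-1}$ exerts zero total force and torque.

Fix a finite collection of cells, a spacing $D$, and an integer $n$. To every $j\in J_n\coloneqq\mathbb Z^3\cap n\Omega$ assign any cell $q_j^*$ of the collection, and translate it by
\begin{equation}\label{centres}
o_j(t)\coloneqq nD\,\Phi_t(j/n).
\end{equation}
We call the resulting configuration the \emph{formation} $\mathcal F_n(t)$. It has $N\asymp n^3$ scallops, whose volume fraction is comparable to $D^{-3}$ for all large $n$. The maps $\Phi_t$ are uniformly bi-Lipschitz, so
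\begin{equation}\label{spacing}
|o_i-o_j|\ge cD|i-j|,
\end{equation}
and the formation is separated when $D$ is large. The distance between two configurations is the largest distance, in $\R^3\times SO(3)\times I$, between the states of corresponding scallops. Notice that the displacements in \eqref{centres} are of order $N^{1/3}$, while the tolerances below are of order one.

\begin{theorem}[Imitation]\label{thm:main}
Assume \eqref{assumption}, and fix a motion $\Phi$ and a finite collection of cells.
\begin{enumerate}
\item[(i)] Suppose that $\Phi$ is an incompressible swimmer. There are $\eta_0,D_0>0$ and, for each $D\ge D_0$, a constant $C$ such that the following holds for all large $n$. Every configuration within distance $\eta_0$ of $\mathcal F_n(0)$ can be steered exactly, in unit time, to every configuration within distance $\eta_0$ of $\mathcal F_n(1)$, in such a way that
\[
\max_a|\dot\sigma_a(t)|\le C,\qquad\cW(t)\le CN,\qquad\mathrm{dist}\big(q(t),\mathcal F_n(t)\big)\le1\qquad\text{for }t\in[0,1].
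\]
\item[(ii)] Conversely, suppose that for some $D$ and $C$ and for infinitely many $n$ there is a trajectory of \eqref{system} with $\int_0^1\cW\,dt\le CN$ and $\mathrm{dist}(q(t),\mathcal F_n(t))\le C$ for all $t$. Then $\Phi$ is an incompressible swimmer.
\end{enumerate}
\end{theorem}

For $\Phi_t\equiv\mathrm{id}$, part (i) gives local controllability of a dilute lattice of cells, with a radius and a bound on the controls that do not depend on the size of the lattice.

\subsection{Proof of part (i)}

Set $\ell\coloneqq nD$. Constants denoted by $C$ depend on neither $n$ nor $D$. Constants denoted by $C_D$ may depend on $D$, but not on $n$. We take the balls $\mathcal N$ of diameter at most one, and we choose $\rho$ so that all their configurations lie in $B_\rho(0)$. The state $q_j$, the forces and the moments of cell $j$ are referred to the moving origin $o_j(t)$.

\emph{Step 1: the stress that drives the swimmer.} Let $\bar u$ be equal to $\partial_t\Phi_t\circ\Phi_t^{-1}$ in $\Phi_t(\Omega)$ and to the Stokes flow outside. It is divergence free and Lipschitz, uniformly in $t$. The exterior traction has zero force and torque. The Neumann problem of linear elasticity therefore provides a smooth, symmetric, divergence-free tensor in $\Phi_t(\Omega)$ with the same boundary traction, depending smoothly on $t$. Let $\Sigma$ be this tensor minus $2E(\bar u)$ in $\Phi_t(\Omega)$, and zero outside. Extending the pressure by zero inside the body, we have $-\Delta\bar u+\nabla\bar p=\dv\Sigma$ in $\R^3$. The rescaled fields $u^\ell(x)\coloneqq\ell\bar u(x/\ell)$ and $\Sigma^\ell(x)\coloneqq\Sigma(x/\ell)$ satisfy
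\begin{equation}\label{macro}
u^\ell=G*\dv\Sigma^\ell,\qquad|\Sigma^\ell|+|\nabla u^\ell|\le C,\qquad\dot o_j=u^\ell(o_j).
\end{equation}

\emph{Step 2: sharing the stress among the cells.} Partition $\Omega$ into the sets $\Omega_j$ of points nearest to $j/n$, $j\in J_n$. For large $n$ they have diameter at most $C/n$. Let $\chi_j$ be the indicator function of $\ell\Phi_t(\Omega_j)$, and set $\bar f_j\coloneqq\dv(\chi_j\Sigma^\ell)$. This distribution is supported in $B_{CD}(o_j)$, and it annihilates rigid fields because $\Sigma$ is symmetric. Its moment $\mu_j(t)$ is continuous in $t$ and bounded by $C_D$. Since $|\nabla G(x)|\le C|x|^{-2}$, we also have $|G*\bar f_j|\le CD$ everywhere.

Let $M^+$ be a smooth right inverse of $M$ on $\mathcal N$, and set $f_j^0\coloneqq F(q_j)M^+(q_j)\mu_j$. This force density has the same moment as $\bar f_j$. By \eqref{macro},
\[
b_j\coloneqq\sum_{i\ne j}G*f_i^0-\dot o_j=\sum_{i\ne j}G*(f_i^0-\bar f_i)-G*\bar f_j+\big(u^\ell-u^\ell(o_j)\big).
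\]
On $B_{2\rho}(o_j)$, the $i$-th term of the last sum is at most $C_D|i-j|^{-4}$. For large $|i-j|$ this follows from \eqref{decay} and \eqref{spacing}, and for the remaining $i$ both of its parts are bounded by $C_D$. Hence
\begin{equation}\label{source}
\sup_{B_{2\rho}(o_j)}|b_j|\le C_D .
\end{equation}

\emph{Step 3: imposing the moments exactly.} Let $v_j$ be the ambient flow of cell $j$ minus the constant $\dot o_j$. A constant flow only translates a group, so \eqref{group} holds for $q_j$ with $v=v_j$. Given silent rates $w_j\in\ker M(q_j)$, we choose the hinge rates of cell $j$ to be
\begin{equation}\label{feedback}
\dot\sigma^j=w_j+M^+(q_j)\big(\mu_j-\mu(T(q_j)v_j)\big).
\end{equation}
The last term cancels the moment that the ambient flow induces in the cell. The force density of the cell is then $f_j^0+f_j^1$, where
\[
f_j^1=Fw_j+Tv_j-FM^+\mu(Tv_j),\qquad\mu(f_j^1)=0,\qquad\|f_j^1\|\le C\big(|w_j|+\|v_j\|\big).
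\]
The ambient flows must solve the linear system $v_j=b_j+\sum_{i\ne j}G*f_i^1$. By \eqref{decay} and \eqref{spacing}, the sum is bounded by $CD^{-4}\max_i(|w_i|+\|v_i\|)$. For large $D$ the system is therefore a contraction in the norm $\max_j\|v_j\|$, whatever the value of $n$. Its solution is smooth in the $q_j$ and $w_j$ and continuous in $t$. By \eqref{source},
\[
\max_j\|v_j\|\le C_D+CD^{-4}\max_j|w_j| .
\]
Formula \eqref{feedback} now defines the hinge rates. By uniqueness in \eqref{weak}, the flow that they produce is $\sum_jG*(f_j^0+f_j^1)$. As long as every $q_j$ stays in its ball $\mathcal N$, the exact equations of motion thus take the form
\begin{equation}\label{reduced}
\dot q_j=V(q_j)w_j+r_j,\qquad|r_j|\le C_D+CD^{-4}\max_i|w_i| .
\end{equation}

\emph{Step 4: exact steering.} Let $\eta$ be the least of the constants given by Lemma~\ref{lem:steer} for our cells. Consider a time interval $[t_0,t_0+\delta]$. Suppose that the initial states $q_j(t_0)$ and the desired final states $\bar q_j$ lie in $\overline B_\eta(q_j^*)$. For auxiliary targets $q_j'\in\overline B_\eta(\bar q_j)$, set
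\[
w_j=\frac1\delta\sum_r\alpha_r\Big(\frac{t-t_0}\delta;\,q_j(t_0),q_j'\Big)\,c_r(q_j).
\]
In the time variable $\tau=(t-t_0)/\delta$, equation \eqref{reduced} is \eqref{silent} with an error of at most $C_D\delta+CD^{-4}$. Gronwall's lemma, applied to each cell separately, bounds the deviation from the trajectory of Lemma~\ref{lem:steer} by $C(C_D\delta+D^{-4})$. We first take $D$ large, and then take $\delta$ small with $1/\delta$ an integer, so that this bound is at most $\eta$. Neither choice depends on $n$.

No cell can then leave its ball $\mathcal N$. The final state of cell $j$ is $q_j'+d_j(q')$, where $d_j$ is a continuous function of all the auxiliary targets and $|d_j|\le\eta$. The map $q'\mapsto(\bar q_j-d_j(q'))_j$ sends $\prod_j\overline B_\eta(\bar q_j)$ into itself. By Brouwer's theorem it has a fixed point, and for this choice every cell ends exactly at $\bar q_j$.

We apply this construction on $1/\delta$ consecutive intervals. We take $\bar q_j=q_j^*$ on all but the last one, where we take the prescribed final state. The rates \eqref{feedback} are bounded by $C_D+C/\delta$, and the bound on $\cW$ follows from \eqref{energy}. \qed

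\subsection{Proof of part (ii)}

Let $u$ be the flow generated by the shoal, and set $u_n(t,x)\coloneqq\ell^{-1}u(t,\ell x)$. Since $\|\nabla u_n\|_2^2=\ell^{-3}\cW$, a subsequence converges weakly in $L^2(0,1;\cH)$ to a field $u_\infty$.

Choose one valve in each cell. For $\xi\in\Omega_j$, let $\ell\Phi^n_t(\xi)$ be the centroid of the valve chosen in cell $j$. By assumption, $|\Phi^n-\Phi|\le C/n$. The derivative $\partial_t\Phi_t^n(\xi)$ is the mean of $u_n$ over the rescaled valve. This valve has volume comparable to $n^{-3}$, and both it and $\Phi_t(\Omega_j)$ lie in the ball $B_{C/n}(\Phi_t(j/n))$. These balls have bounded overlap, so the Poincar\'e inequality gives
\[
\int_0^1\!\!\int_\Omega|\partial_t\Phi^n_t-u_n\circ\Phi_t|^2\le\frac C{n^2}\int_0^1\|\nabla u_n\|_2^2\,dt\longrightarrow0 .
\]
Hence $\partial_t\Phi_t=u_\infty\circ\Phi_t$. Since $\dv u_\infty=0$, the motion preserves volume.

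Let $O$ be a finite union of rational balls, and let $\varphi\in\cH$ coincide with one rigid field on $O$. On any compact time interval during which $\Phi_t(\overline\Omega)\subset O$, all the rescaled scallops lie in $O$ for large $n$. By \eqref{weak}, $\int\nabla u_n:\nabla\varphi=0$ on that interval, and the same holds for $u_\infty$ at almost every time in it. Countably many $O$ and $\varphi$ suffice, so for almost every $t$ the field $u_\infty(t)$ is orthogonal to every $\varphi\in\cH$ that is rigid near $\Phi_t(\overline\Omega)$. This means that $u_\infty(t)$ is the exterior Stokes flow and that it exerts zero force and torque. The force and torque are continuous in $t$, so they vanish at all times. \qed

\section{Dependence on the number of scallops}

A \emph{stroke} is a trajectory in $\cQ_N$ with periodic openings, such that after one period the whole configuration is a translate of the initial one. It can be repeated indefinitely. Its \emph{speed} is the length of the translation divided by the period.

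\begin{theorem}[The $N^{1/3}$ law]\label{thm:speed}
Assume \eqref{assumption}. There are constants $c,C,N_0>0$, depending only on the scallop, such that for every $N\ge N_0$:
\begin{enumerate}
\item[(i)] the supremum of the speeds of strokes with $\max_a|\dot\sigma_a|\le1$ lies between $cN^{1/3}$ and $CN^{1/3}$;
\item[(ii)] for every $U>0$, the infimum of the mean power of strokes with speed $U$ lies between $cN^{1/3}U^2$ and $CN^{1/3}U^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar x$ be the centroid of the union of all valves. Applying \eqref{energy} to this union gives, for every trajectory in $\cQ_N$,
\[
|\dot{\bar x}|^2\le CN^{-1/3}\cW\le CN^{-1/3}\sum_a\dot\sigma_a^2 .
\]
This proves the upper bound in (i) and, by Jensen's inequality, the lower bound in (ii).

For the other two bounds we need an incompressible swimmer whose final map is a non-zero translation. Let $\Omega$ be the unit ball, and set
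\[
\xi_i\coloneqq\curl\Big(\tfrac12(|x|^2-1)\,x_3^{\,i-1}\,e_3\times x\Big),\qquad i=1,2 .
\]
These fields are divergence free. On the sphere they equal $x_3^{i-1}(e_3-x_3x)$, so they are tangent to the meridians. They act on the height $s=x_3$ as $(1-s^2)\partial_s$ and $s(1-s^2)\partial_s$, and their bracket acts as $(1-s^2)^2\partial_s$. Consider the loop of volume-preserving diffeomorphisms of $\overline\Omega$
\[
\psi_t\coloneqq e^{\theta_1(t)\xi_1}\circ e^{\theta_2(t)\xi_2},\qquad(\theta_1,\theta_2)\coloneqq r(\cos2\pi t-1,\ \sin2\pi t).
\]
By the formulae of Stone and Samuel \cite{SS}, a free unit sphere with tangential surface velocity $v$ translates with minus the mean of $v$, and rotates with $-\frac32$ times the mean of $x\times v$. Here $v=\dot\theta_1\xi_1+\dot\theta_2(e^{\theta_1\xi_1})_*\xi_2$. By symmetry the sphere does not rotate, and it is translated by a vector $Z(t)e_3$. We have $(e^{\theta_1\xi_1})_*\xi_2=\xi_2-\theta_1[\xi_1,\xi_2]+O(\theta_1^2)$, and $(1-s^2)^2$ has mean $8/15$ on the sphere. Therefore
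\[
Z(1)=\frac8{15}\oint\theta_1\,d\theta_2+O(r^3)=\frac{8\pi}{15}r^2+O(r^3).
\]
We fix a small $r$ for which $Z(1)\ne0$. Then $\Phi_t\coloneqq\psi_t+Z(t)e_3$ is the required swimmer.

By Theorem~\ref{thm:cell}, there are cells with $k_1$ and with $k_1+1$ scallops. Since $|J_{n+1}|/|J_n|\to1$, every large $N$ lies between $k_1|J_n|$ and $(k_1+1)|J_n|$ for some $n$. It is therefore the size of a formation made of these two cells. Theorem~\ref{thm:main}(i) steers $\mathcal F_n(0)$ to $\mathcal F_n(1)$, which is its translate by $nDZ(1)e_3$, with hinge rates bounded independently of $N$. Slowing this stroke by a fixed factor gives the lower bound in (i). If we rescale time so that its speed is $U$, the hinge rates are at most $CUN^{-1/3}$. By \eqref{energy}, the power is then at most $CN^{1/3}U^2$.
\end{proof}

The bound in (ii) has the order of the power needed to tow one solid sphere with the total volume of the scallops. The two modes $\theta_1$ and $\theta_2$ are a quarter of a period apart, which is also the phase difference found to be optimal for two scallops in \cite{ZMB}.

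\section{Conclusions}

We have studied the control of many scallops with a non-zero force dipole in an unbounded Stokes fluid. Sufficiently many of them are locally controllable at almost every separated configuration, and larger clusters remain so while cancelling their leading far field. A dilute lattice of such clusters behaves as an incompressible material whose internal stress can be prescribed. At bounded energy per scallop it performs every smooth self-propelled incompressible motion, and no other smooth motion. As a result, the optimal speed grows like the diameter of the shoal, although none of its members can swim alone.

These results are asymptotic. The thresholds $k_0$ and $k_1$ come from crude counting, and we have not estimated $D_0$ or $N_0$, so we make no claim about shoals of moderate size. Theorem~\ref{thm:main} requires the shoal to start near a lattice of cells, and it requires each hinge to be driven separately. We have not treated two scallops in the full Stokes equations, scallops whose dipole vanishes identically, or disordered initial arrangements.

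\end{document}
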